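\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm, mathtools, microtype}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_+^*}
\newcommand{\seg}[1]{\langle #1\rangle}
\newcommand{\fin}{\hfill$\diamond$}

\title{When Constant Incentives Are Optimal in Truthful Multi-Stage Contracts with Non-Myopic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal (she) pays a non-myopic agent (he) per unit of effort. His cost is a known differentiable, strictly convex function times an unknown positive type. Dahleh, Horel and Niazi state that a deterministic two-stage contract induces truthful play only if its second incentive is constant. We show that their statement holds precisely when zero is not an available action, and we determine how far it extends to lotteries and to any finite number of stages. Assuming that effort is positive and vanishes with the incentive, and that the principal's benefit is continuous and meets mild boundary conditions, we give a necessary and sufficient condition for constant incentives to be optimal among truthful contracts under every prior. If the condition holds, each truthful contract is dominated by a single constant, against all types at once. If it fails, some truthful randomized two-stage contract beats every constant under a prior with positive density, and the same is true of some longer deterministic contract. The condition fails whenever effort is bounded. For a linear benefit, it holds only for power costs.
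\end{abstract}

\section{Introduction}

Many incentive programs watch a participant for a while and then adapt the reward they offer him. Usage-based insurance and eco-driving rewards are examples. A participant who knows the rule has a reason to distort his early behavior, so it is unclear whether the planner can use what she observes and still keep the observations honest.

\cite{dahleh2024} formalize this question as a two-stage Stackelberg game between a principal (she) and an agent (he). They call play truthful if the agent responds to the current incentive as a myopic agent would. Their main result (Proposition~1 there) says that when the type ranges over all positive numbers, only a constant second-stage incentive induces truthful play. They restore flexibility by making the types discrete or by adding a separate adjustment payment. Their impossibility result concerns deterministic contracts with exactly two stages, and leaves open what a principal can do with the same linear incentives if she may draw them at random or contract for longer.

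Earlier work points in both directions. With commitment, a persistent type and unrestricted transfers, repeating the optimal static mechanism is optimal \citep{baron1984}. Positive results on learning often rely on an agent who discounts the future \citep{haghtalab2022}. For finite Stackelberg games with a patient follower, \cite{albert2025} give a sufficient condition for learning to benefit the leader, without requiring myopic play. \cite{loven2026} prove a related impossibility for perturbed scoring rules.

It is also classical that lotteries can screen agents through their attitudes to risk \citep{arnott1988,miller2012}, and \cite{gauthier2014} characterize when a given deterministic local optimum can be improved by local randomization. Closest to our instruments, \cite{guruganesh2023} show that with $n$ types, each having his own technology, a menu of randomized linear contracts can earn $\Omega(n)$ times as much as one linear contract. These results do not identify the costs and benefits for which a continuum of truthfulness constraints makes learning useless.

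In this paper, we identify them. We assume that effort is positive and vanishes with the incentive, and that the benefit is continuous, is at least linear near zero, and grows at most linearly (Assumption~\ref{as:two}). We need neither a concave benefit nor second derivatives.

Section~\ref{sec:constraints} replaces ``the incentive is constant'' by an identity valid for every truthful contract. The certainty equivalent of the agent's incentives changes with his type at a rate given by a Jensen gap of one function $h$, which depends only on the cost. It is constant in all truthful contracts exactly when the cost is a power function. That section also shows that the statement of \cite{dahleh2024} needs one more hypothesis: it is true if and only if zero is not an available action.

Our main result, Proposition~\ref{prop:main} in Section~\ref{sec:main}, is a necessary and sufficient condition for constant incentives to be optimal under every prior, among truthful contracts of any finite length, with or without lotteries. The answer is the same if one allows only randomized two-stage contracts, or only deterministic contracts of arbitrary length. In particular, constants are always optimal for a power cost and an increasing concave benefit. They are suboptimal under some prior whenever effort is bounded, and whenever the benefit is linear and the cost is not a power.

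Section~\ref{sec:construct} constructs the contracts that beat constants. They are exactly truthful for all positive types and use no adjustment payment. We also show that, for a linear benefit and priors on $n$ types, the largest gain over all costs is a factor arbitrarily close to $n$.

\section{Problem Definition}

We recall the stage game of \cite{dahleh2024} and then define contracts with several stages and random incentives.

\subsection{Notations and Preliminaries}\label{sec:prelims}

We write $\Rp=(0,\infty)$, and $\seg{r,s}$ for the closed interval with endpoints $r$ and $s$ in either order. A \emph{lottery} is a Borel probability measure on $\Rp$, and $\delta_u$ is the point mass at $u$. The letter $K$ denotes a finite positive constant that may change from line to line.

Let $f$ be continuous on an open interval $Y$. We say that $f$ is \emph{supported from above} at $y$ if there is $m\in\R$ with $f(z)\le f(y)+m(z-y)$ for all $z\in Y$. Comparing the slopes of chords on the two sides of $y$ shows that this fails iff some two-point distribution with mean $y$ gives $f$ an expectation larger than $f(y)$. Hence the points of support from above form a closed subset of $Y$, which is all of $Y$ iff $f$ is concave. Support from below is defined symmetrically. A function supported from both sides at the same point is affine.

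\subsection{Single-stage Stackelberg Game}

The principal offers an incentive $u\in U$, and an agent of type $\theta\in\Theta$ chooses an action $a\in A$. She receives $\rho(a)-ua$ and he receives $ua-\theta\phi(a)$. The following hypotheses, which are those of Proposition~1 of \cite{dahleh2024}, are always in force.

\begin{assum}\label{as:one}
$\Theta=U=\Rp$, $A$ is an open interval, and $\phi$ is differentiable and strictly convex with $\phi'(A)=U$. \fin
\end{assum}

We label types by their efficiency $s=1/\theta$ and multiply the utility of type $s$ by $s$, so that it becomes $sua-\phi(a)$. Let
\[
\alpha=(\phi')^{-1},\qquad \psi(x)=x\alpha(x)-\phi(\alpha(x))\quad (x>0).
\]
Then $\alpha:\Rp\to A$ is an increasing homeomorphism, $\psi$ is the convex conjugate of $\phi$, and $\psi'=\alpha$. The best response of type $s$ to $u$ is $\alpha(su)$. It gives him $\psi(su)$ and gives the principal
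\[
\Pi(u,s)=\rho(\alpha(su))-u\alpha(su).
\]
For a lottery, or a finitely supported signed measure, $\lambda$ we put
\[
F(\lambda,s)=\int\psi(sv)\,d\lambda(v),\qquad \Pi(\lambda,s)=\int\Pi(v,s)\,d\lambda(v).
\]

Except in Lemma~\ref{lem:envelope} and Section~\ref{sec:det}, we also assume the following.

\begin{assum}\label{as:two}
$A=(0,\bar a)$ with $0<\bar a\le\infty$, and $\rho$ is continuous with
\[
\rho(0+)=0,\qquad \liminf_{a\downarrow0}\frac{\rho(a)}a>0,\qquad \sup_{a\in A}\frac{\rho(a)}{1+a}<\infty. \quad\diamond
\]
\end{assum}

Every strictly increasing concave $\rho$ with $\rho(0+)=0$ qualifies. Under Assumption~\ref{as:two}, $\psi$ is an increasing $C^1$ diffeomorphism from $\Rp$ onto $Y=(\psi(0+),\infty)$. We define $h$ and $f_s$ on $Y$ by
\begin{equation}\label{eq:h}
h(\psi(x))=x\alpha(x),\qquad f_s(\psi(x))=\rho(\alpha(x))-\frac{h(\psi(x))}{s}.
\end{equation}
Thus $h$ expresses the agent's scaled payment as a function of his utility, and $f_s$ does the same for the principal's payoff: $\Pi(u,s)=f_s(\psi(su))$. If $\alpha$ is differentiable, then $h'(\psi(x))=1+x\alpha'(x)/\alpha(x)$. In that case $h$ is convex iff the elasticity of effort is non-decreasing. For a finitely supported lottery $\lambda$,
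\begin{equation}\label{eq:dF}
s\,\partial_sF(\lambda,s)=\int h(\psi(sv))\,d\lambda(v).
\end{equation}

We call $\phi$ a \emph{power cost} if $A=\Rp$ and $\phi(a)=k_0+k_1a^q$ with $k_1>0$ and $q>1$. This holds iff $h$ is affine. Indeed, if $x\alpha(x)=m\psi(x)+b$, then $\alpha$ is $C^1$ with $x\alpha'=(m-1)\alpha$, so $\alpha$ is a positive multiple of a positive power of $x$. The converse is a direct computation.

\begin{lem}\label{lem:single}
\begin{enumerate}
\item[(a)] $\Pi$ extends continuously by $\Pi(0,s)=0$, and is negative for all large $u$, uniformly over compact sets of types. The value $\Pi^*(s)=\max_u\Pi(u,s)$ is positive, and there is a smallest maximizer $u^*(s)\in U$.
\item[(b)] If $r<s$, $u$ is optimal for $r$, and $v$ is optimal for $s$, then $ru\le sv$.
\item[(c)] The set $S$ of types with a unique maximizer has countable complement, and $u^*$ is left-continuous. \fin
\end{enumerate}
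\end{lem}
\begin{proof}
With $a=\alpha(su)$ we have $\Pi(u,s)=a(\rho(a)/a-u)\le K(1+a)-ua$, and (a) follows from Assumption~\ref{as:two}. Adding the two optimality inequalities for $f_r$ and $f_s$ gives
\[
(1/r-1/s)\,[h(\psi(sv))-h(\psi(ru))]\ge0.
\]
This proves (b), since $h\circ\psi$ is strictly increasing. By (b), the types outside $S$ determine disjoint non-empty open intervals of values of $su$, so they are countable. Finally, as $r\uparrow s$, $ru^*(r)$ increases to some $x\le su^*(s)$. By continuity $x/s$ is optimal for $s$, so $x=su^*(s)$.
\end{proof}

The function $u^*$ is the Stackelberg incentive that the principal would use if she knew the type.

\subsection{Multi-stage Contract with Unknown Type}

\begin{tcolorbox}[title={$T$-stage contract},colback=black!5,colframe=black]
The principal commits to a Borel rule that assigns a lottery to every history of past incentives and actions. At each stage $t=1,\dots,T$:
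\begin{itemize}
\item The incentive $u_t$ is drawn according to this rule and announced.
\item The agent chooses $a_t\in A$, which the principal observes if $t<T$.
\end{itemize}
\end{tcolorbox}

The agent maximizes the expected sum of his stage utilities. The contract is \emph{deterministic} if all its lotteries are point masses. A deterministic two-stage contract is a number $u_1$ together with a function $u_2:A\to U$, as in \cite{dahleh2024}.

\begin{defn}
A contract is \emph{truthful} if, for every $s>0$, the strategy $a_t=\alpha(su_t)$ makes all $u_ta_t$ and $\phi(a_t)$ integrable, and no strategy gives type $s$ a larger expected utility. \fin
\end{defn}

Given a truthful contract, let $\bar\mu_s$ be the average of the laws of $u_1,\dots,u_T$ under truthful play by type $s$. Per stage, the agent's utility, his payment and the principal's payoff are
\[
G(s)=F(\bar\mu_s,s),\qquad \bar P(s)=\int u\alpha(su)\,d\bar\mu_s(u),\qquad w(s)=\Pi(\bar\mu_s,s).
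\]
Here $w(s)\in[-\infty,\Pi^*(s)]$. The next lemma is the usual envelope argument \citep{milgrom2002}.

\begin{lem}\label{lem:envelope}
Under Assumption~\ref{as:one}, for every truthful contract, $G$ is convex and $G'=\bar P$ almost everywhere. \fin
\end{lem}
\begin{proof}
By following the truthful strategy of type $r$, type $s$ obtains $G(r)+(s-r)\bar P(r)$ per stage. This is at most $G(s)$, so $\bar P(r)$ is a subgradient of $G$ at every $r$.
\end{proof}

A \emph{prior} is a probability measure $p$ on types under which $\Pi^*$ is integrable.

\begin{defn}
A truthful contract is \emph{profitable} if there is a prior $p$ with a positive density on $\Rp$ such that
\[
\int w(s)\,dp(s)>\sup_{u\in U}\int\Pi(u,s)\,dp(s).\quad\diamond
\]
\end{defn}

The right-hand side also bounds the payoff of every contract that ignores the agent's actions, even a random or time-varying one. A profitable contract therefore has to use what it learns.

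\section{Constraints Imposed by Truthful Play}\label{sec:constraints}

We first revisit deterministic two-stage contracts, and then derive the constraint that remains in general.

\subsection{Deterministic Two-stage Contracts}\label{sec:det}

\begin{prop}\label{prop:det}
Suppose only Assumption~\ref{as:one}, and fix $u_1\in U$. Every function $u_2:A\to U$ that induces truthful play is constant iff $0\notin A$. \fin
\end{prop}

The sufficiency part is Proposition~1 of \cite{dahleh2024}, where it is stated without the condition $0\notin A$ and its proof is sketched.

\begin{proof}
\emph{Sufficiency.} If $0\notin A$, then $\psi'$ never vanishes and $\psi$ is a $C^1$ diffeomorphism onto its image. Let $v(s)=u_2(\alpha(su_1))$. By Lemma~\ref{lem:envelope}, whose proof needs no measurability here, $\psi(sv(s))$ is locally Lipschitz with derivative $v(s)\alpha(sv(s))$ almost everywhere. So $v$ is locally Lipschitz, and the chain rule gives $sv'(s)\alpha(sv(s))=0$ almost everywhere. Hence $v$ and $u_2$ are constant.

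\emph{Necessity.} If $0\in A$, then $\psi$ has a strict minimum at $\phi'(0)$, so there are $v<v'$ with $\psi(v)=\psi(v')$. The quantity
\[
\frac{\psi(sv')-\psi(sv)}s=\int_v^{v'}\alpha(su)\,du
\]
increases with $s$ and vanishes at $s=1$. Let $u_2(a)=v$ for $a<\alpha(u_1)$ and $u_2(a)=v'$ otherwise. Truthful play gives each type his largest first-stage utility and the incentive that he prefers among $v$ and $v'$, so it is optimal.
\end{proof}

\begin{exmp}
Let $\phi(a)=e^a$ on $A=\R$ and $u_1=1$. The function equal to $e/4$ for $a<0$ and to $e/2$ for $a\ge0$ induces truthful play. \fin
\end{exmp}

\subsection{Contracts with Lotteries and Many Stages}

From now on, Assumption~\ref{as:two} holds. The \emph{certainty equivalent} of a truthful contract for type $s$ is the incentive $c(s)\in U$ defined by $\psi(sc(s))=G(s)$.

\begin{prop}\label{prop:drift}
Under Assumptions~\ref{as:one} and~\ref{as:two}, the certainty equivalent of every truthful contract is locally Lipschitz, and for almost every $s$,
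\begin{equation}\label{eq:drift}
s^2\alpha(sc(s))\,c'(s)=\int h(\psi(su))\,d\bar\mu_s(u)-h\Big(\int\psi(su)\,d\bar\mu_s(u)\Big).
\end{equation}
Moreover, $c$ is non-decreasing for all truthful contracts iff $h$ is convex, non-increasing for all of them iff $h$ is concave, and constant for all of them iff $\phi$ is a power cost. \fin
\end{prop}

So a principal can favor some types over others only by dispersing their incentives, and the curvature of $h$ decides whom she can favor. The role of powers reflects the classical characterization of homogeneous means \citep[Theorem~84]{hardy1952}.

\begin{proof}
By Lemma~\ref{lem:envelope}, $c(s)=\psi^{-1}(G(s))/s$ is locally Lipschitz, and $\alpha(sc)(c+sc')=\bar P$ almost everywhere. Multiplying by $s$ gives \eqref{eq:drift}.

\emph{Sufficiency.} Apply Jensen's inequality to \eqref{eq:drift}.

\emph{Necessity.} If $h$ is not convex, there are $u\in U$ and a two-point lottery $\lambda$ with $F(\lambda,1)=\psi(u)$ and $\int h\circ\psi\,d\lambda<h(\psi(u))$. By \eqref{eq:dF}, types slightly below $1$ strictly prefer $\lambda$ to $\delta_u$. Offer $u$ in the first stage. In the second, use whichever of $\lambda$ and $\delta_u$ the revealed type $\phi'(a_1)/u$ prefers. This contract is truthful, and $c(s)>u=c(1)$ for $s$ slightly below $1$. The argument for concavity is symmetric, and the last claim follows from the first two.
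\end{proof}

\section{Optimality of Constant Incentives}\label{sec:main}

We now decide when the principal gains from the freedom left by Proposition~\ref{prop:drift}.

\subsection{A Necessary and Sufficient Condition}

\begin{defn}
An incentive $u$ is \emph{gamble-proof} if $f_s$ is supported from above at $\psi(su)$ for every type $s$. \fin
\end{defn}

Equivalently, the principal never gains by replacing $u$ with a two-point lottery that the agent finds equally good. By Section~\ref{sec:prelims}, the gamble-proof incentives form a closed subset of $U$.

\begin{prop}[Main result]\label{prop:main}
Under Assumptions~\ref{as:one} and~\ref{as:two}, the following are equivalent.
\begin{enumerate}
\item[(i)] For every truthful contract, there is $u\in U$ with $w(s)\le\Pi(u,s)$ for all $s>0$.
\item[(ii)] No truthful two-stage contract, with lotteries allowed, is profitable.
\item[(iii)] No truthful deterministic contract, of any length, is profitable.
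\item[(iv)] The following three conditions hold:
\begin{enumerate}
\item[(a)] every value of $u^*$ is gamble-proof;
\item[(b)] $u^*$ is non-increasing or $h$ is concave;
\item[(c)] $u^*$ is non-decreasing or $h$ is convex. \fin
\end{enumerate}
\end{enumerate}
\end{prop}

Condition (iv) involves only the single-stage game with complete information. Part (a) says that dispersion is not desirable in itself. Parts (b) and (c) say that whenever the principal would like the incentive to move with the type, \eqref{eq:drift} forbids movement in that direction. This resembles the non-responsiveness of \cite{guesnerie1984}.

When (iv) fails, we will find the following configuration.

\begin{defn}\label{def:exchange}
An \emph{improving exchange} consists of types $s_0\in S$, $s_1\ne s_0$, $t_1\in\seg{s_0,s_1}$ and $t_2\in\seg{t_1,s_1}$, and finitely supported lotteries $\lambda^0,\lambda^1,\lambda^2$, such that $\lambda^0=\delta_u$ with $u=u^*(s_0)$ and
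\[
F(\lambda^j,t_j)=F(\lambda^{j-1},t_j)\quad(j=1,2),\qquad \Pi(\lambda^2,s_1)>\Pi(u,s_1).\quad\diamond
\]
\end{defn}

On the way from $s_0$ to $s_1$, the lottery is thus changed twice, each time at a type who is indifferent to the change. Other types need not like the lottery assigned to them: $\lambda^2$ may even be better than $\lambda^0$ for everyone. Nevertheless, Propositions~\ref{prop:lottery} and~\ref{prop:stages} below turn every improving exchange into profitable truthful contracts of both kinds.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Clearly (i) implies (ii) and (iii).

\medskip\noindent\emph{Sufficiency: (iv) implies (i).}
If $u^*$ is constant, take that constant. Otherwise, (b) and (c) leave three cases: $h$ is affine; $h$ is concave and $u^*$ is non-decreasing; or $h$ is convex and $u^*$ is non-increasing.

Let $I$ be the closure in $U$ of the convex hull of the values of $u^*$. We claim that every point of $I$ is gamble-proof. Suppose that $h$ is concave, $u$ is gamble-proof and $u'<u$. Given a type $s'$, let $s=s'u'/u<s'$. Both terms of
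\[
f_{s'}=f_s+(1/s-1/s')\,h
\]
are supported from above at $\psi(su)=\psi(s'u')$, so $u'$ is gamble-proof. If $h$ is convex, the same argument applies to $u'>u$. The claim follows from (a) and closedness.

Now fix a truthful contract. In each of the three cases, Proposition~\ref{prop:drift} gives
\[
(c(s)-c(r))\,(u^*(s)-u^*(r))\le0\qquad\text{for all }r,s.
\]
Hence none of the compact intervals $\seg{c(s),u^*(s)}$ lies strictly to the left of another, and they have a common point $u$. Each of them meets $I$, so after projecting $u$ onto $I$ we may assume $u\in I$.

Fix $s$. If $u=u^*(s)$, then $w(s)\le\Pi(u,s)$. Otherwise, since $u$ is gamble-proof, there is $m$ with
\[
\Pi(v,s)\le\Pi(u,s)+m\,[\psi(sv)-\psi(su)]\qquad\text{for all }v\in U.
\]
Taking $v=u^*(s)$ gives $m\,(u^*(s)-u)\ge0$. As $u$ lies between $c(s)$ and $u^*(s)\neq u$, we get $m\,(c(s)-u)\le0$. Integrating against $\bar\mu_s$ yields
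\[
w(s)\le\Pi(u,s)+m\,[\psi(sc(s))-\psi(su)]\le\Pi(u,s).
\]

\medskip\noindent\emph{Necessity: each of (ii) and (iii) implies (iv).}
By Propositions~\ref{prop:lottery} and~\ref{prop:stages}, we may assume that no improving exchange exists.

Suppose that $s_0\in S$ and $u=u^*(s_0)$ is not gamble-proof. Then some type $s_1$ and two-point lottery $\lambda$ satisfy $F(\lambda,s_1)=\psi(s_1u)$ and $\Pi(\lambda,s_1)>\Pi(u,s_1)$, which forces $s_1\ne s_0$. Taking $t_1=t_2=s_1$ and $\lambda^1=\lambda^2=\lambda$ gives an improving exchange, a contradiction. Closedness and Lemma~\ref{lem:single}(c) now give (a).

Let $X_+$ and $X_-$ be the closed subsets of $\Rp$ consisting of those $x$ for which $h$ is supported at $\psi(x)$ from above and from below, respectively. Let $s_0,s_1\in S$, $u=u^*(s_0)$ and $v=u^*(s_1)$. We claim that
\begin{equation}\label{eq:support}
\pm(s_1-s_0)(v-u)>0\quad\Longrightarrow\quad\seg{s_0u,s_1u}\subseteq X_\pm.
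\end{equation}
If not, there is $t_1$ strictly between $s_0$ and $s_1$ with $t_1u\notin X_\pm$. By \eqref{eq:dF}, there is a two-point lottery $\lambda^1$ such that $E(t)=F(\lambda^1,t)-\psi(tu)$ satisfies $E(t_1)=0$ and $\pm E'(t_1)>0$. For $t_2$ slightly beyond $t_1$ in the direction of $s_1$, the number $E(t_2)$ is small and has the sign of $v-u$. So $E(t_2)=b\,[\psi(t_2v)-\psi(t_2u)]$ for some $b\in(0,1)$. Let $\lambda^2=(1-b)\delta_u+b\delta_v$. Since $v\ne u$ is the unique maximizer for $s_1$, this is an improving exchange. The contradiction proves \eqref{eq:support}.

Apply \eqref{eq:support} in both orders to types $r<s$ in $S$. We obtain
\begin{equation}\label{eq:both}
\pm(u^*(s)-u^*(r))>0\ \Longrightarrow\ [ru^*(r),su^*(r)]\cup[ru^*(s),su^*(s)]\subseteq X_\pm.
\end{equation}
If $u^*$ is not monotone on $S$, there are $r<s<t$ in $S$ such that $u^*(s)$ is strictly above both $u^*(r)$ and $u^*(t)$, or strictly below both. By \eqref{eq:both}, $su^*(s)\in X_+\cap X_-$. Then $h$ is affine, and (b) and (c) hold.

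If $u^*$ is monotone on $S$, it is monotone everywhere by left-continuity. If it is constant, we are done. Suppose it is non-decreasing and non-constant, and take $r<s$ in $S$ with $u^*(r)<u^*(s)$. This inequality persists as $s\to\infty$ or $r\to0$ within $S$. By \eqref{eq:both}, $X_+$ therefore contains $[ru^*(r),\infty)$ and $(0,su^*(s)]$. These intervals cover $\Rp$ by Lemma~\ref{lem:single}(b), so $h$ is concave. If $u^*$ is non-increasing and non-constant, the same argument gives $X_-=\Rp$, so $h$ is convex. In both cases (b) and (c) hold.
\end{proof}

\subsection{Bounded Effort, Linear Benefits and Power Costs}

\begin{cor}\label{cor:cases}
Suppose Assumptions~\ref{as:one} and~\ref{as:two}.
\begin{enumerate}
\item If $\bar a<\infty$, then (i)--(iv) fail, whatever $\phi$ and $\rho$ are.
\item If $\rho(a)=\kappa a$ with $\kappa>0$, then (i)--(iv) hold iff $\phi$ is a power cost.
\item If $\phi$ is a power cost, then (i)--(iv) hold iff $\rho\circ\phi^{-1}$ is concave. In particular, they hold if $\rho$ is increasing and concave. \fin
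\end{enumerate}
\end{cor}
\begin{proof}
1. Here $\rho$ is bounded above. Inducing a fixed action $a$ costs $a\phi'(a)/s$, so $\Pi^*(s)\to\sup\rho$ as $s\to\infty$. Hence $u^*(s)\alpha(su^*(s))\to0$, and $u^*(s)\to0$ by Lemma~\ref{lem:single}(b). So $u^*$ is not non-decreasing. Next, with $y=\psi(x)$, the function $h(y)-y=\phi(\alpha(x))$ is strictly increasing. It is $o(y)$ at infinity, because $x\alpha(x)$ and $\psi(x)$ are both asymptotic to $\bar ax$. Such a function is not convex, so (iv)(c) fails.

2. For a power cost, $\Pi(u,s)=(\kappa-u)\alpha(su)$ has a maximizer independent of $s$, so (i) holds. Conversely, assume (iv). Note that $u^*<\kappa$, and that $y_s=\psi(su^*(s))$ is non-decreasing in $s$. If $h$ is convex or concave, it has one-sided derivatives $h'_\pm$. Since $\alpha(x)=h(\psi(x))/x$, the one-sided derivatives of $\Pi$ in $u$ are
\[
\frac{\alpha(su)}u\,\big[(\kappa-u)h'_\pm(\psi(su))-\kappa\big].
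\]
Optimality thus gives
\[
h'_+(y_s)\le\frac{\kappa}{\kappa-u^*(s)}\le h'_-(y_s).
\]
If $h$ is convex, these are equalities and $u^*$ is non-decreasing. If $h$ is concave, $u^*$ is non-increasing: otherwise some $r<s$ would satisfy both $y_r<y_s$ and $h'_+(y_r)<h'_-(y_s)$. Hence (b) and (c) force $u^*$ to be a constant $u$.

Let $\ell(t)=\log\alpha(e^t)$. Optimality of $u$ for every type gives, for all $t$ and all small $d$ of either sign,
\[
\ell(t+d)-\ell(t)\le\log\frac{\kappa-u}{\kappa-ue^d}=\frac{u}{\kappa-u}\,d+O(d^2).
\]
Replacing $(t,d)$ by $(t+d,-d)$ gives the matching lower bound. So $\ell'$ is constant and $\phi$ is a power cost.

3. Since $h$ is affine, (b) and (c) hold. We have $f_s(y)=\rho\circ\phi^{-1}(h(y)-y)-h(y)/s$, where $h(y)-y$ is an increasing affine map from $Y$ onto $\phi(A)$. As $s$ varies, $\psi(su)$ covers $Y$. So any given $u$ is gamble-proof iff $\rho\circ\phi^{-1}$ is supported from above everywhere.
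\end{proof}

\begin{exmp}
Constants can be optimal under every prior even if the cost is not a power and $u^*$ varies. Let $A=\Rp$, $\phi(a)=(1+a)\log(1+a)-a$ and $\rho(a)=\log(1+a)$. Then $\alpha(x)=e^x-1$ has increasing elasticity $x/(1-e^{-x})$, so $h$ is convex. Each $f_s=\psi^{-1}-h/s$ is concave. The first-order condition at $x=su^*(s)$ reads $1/u^*(s)=e^x+(e^x-1)/x$, so $u^*$ is decreasing. Thus (iv) holds. For the same cost and a linear benefit, it fails. \fin
\end{exmp}

\section{Truthful Contracts that Beat Constant Incentives}\label{sec:construct}

Until Section~\ref{sec:gain}, we fix an improving exchange and use the notation of Definition~\ref{def:exchange}. Both of our contracts begin with the incentive $u$. Let $B(t)=u\alpha(tu)$, which is positive, continuous and strictly increasing. If type $s$ responds to $u$ as type $r$ would, he loses the Bregman divergence
\begin{equation}\label{eq:D}
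\begin{split}
D(s,r)&=\psi(su)-\psi(ru)-(s-r)B(r)\\
&=\int_r^s[B(t)-B(r)]\,dt=\int_{\seg{r,s}}|s-t|\,dB(t).
\end{split}
\end{equation}
We will make the later gain from posing as $r$ at most $KD(s,r)$, and then give the initial loss enough weight to outweigh it.

Write $\seg{s_0,s_1}=[r_0,r_1]$ and $R=[r_0/2,2r_1]$. Given $\eta>0$, choose disjoint non-degenerate compact intervals $J_1,J_2\subset(r_0,r_1)$ such that $J_1$ is nearer to $s_0$ and $J_j\subset[t_j-\eta,t_j+\eta]$. The $j$th change of lottery will be spread over $J_j$. Its progress at type $r$ is
\[
\omega_j(r)=\frac1{B_j}\int_{J_j\cap\seg{s_0,r}}dB,\qquad\text{where } B_j=\int_{J_j}dB.
\]
Note that $1\ge\omega_1\ge\omega_2\ge0$. Measuring progress by $dB$, the measure that appears in \eqref{eq:D}, is what lets us avoid smoothness assumptions.

\subsection{Choosing the Prior and Deterring Distant Deviations}

\begin{lem}\label{lem:prior}
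A truthful contract is profitable if $w$ is finite, is continuous at $s_0$ and $s_1$, and satisfies $w(s_0)=\Pi(u,s_0)$ and $w(s_1)>\Pi(u,s_1)$. \fin
\end{lem}
\begin{proof}
There are $\gamma>0$ and an open neighborhood $O$ of $u$ on which $\Pi(\cdot,s_1)\le w(s_1)-\gamma$. Since $s_0\in S$, Lemma~\ref{lem:single}(a) gives $\gamma'>0$ with $\Pi(\cdot,s_0)\le w(s_0)-\gamma'$ outside $O$. Under the prior $(1-b)\delta_{s_0}+b\delta_{s_1}$, the contract beats every constant by at least
\[
\min\big\{b\gamma,\ (1-b)\gamma'-b\,[\Pi^*(s_1)-w(s_1)]\big\},
\]
which is positive for small $b>0$.

Spread the two atoms uniformly over short intervals. A positive margin remains, because $w$ is continuous at $s_0$ and $s_1$, and by Lemma~\ref{lem:single}(a) the constants may be restricted to a compact interval $[0,M]$, where $\Pi$ is uniformly continuous. Finally, choose a positive probability density under which $|w|+\Pi^*$ is integrable, and mix it in with a sufficiently small weight.
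\end{proof}

Very efficient types may value a large incentive far more than any first-stage loss. The next lemma handles this by giving them an option of their own.

\begin{lem}\label{lem:distant}
Let $(\lambda_r)_{r>0}$ be a Borel family of lotteries on $[v_-,v_+]$, where $0<v_-<u<v_+$, which is constant on $(0,r_0]$ and on $[r_1,\infty)$. There are a rational $\beta\in(0,1)$ and a Borel family $(\mu_r)_{r>0}$ such that:
\begin{enumerate}
\item[(a)] each $\mu_r$ is either $\tilde\lambda_r=(1-\beta)\delta_u+\beta\lambda_r$ or $\nu=(1-\beta)\delta_{v_-}+\beta\delta_{v_+}$, and $\mu_r=\tilde\lambda_r$ for $r\le2r_1$;
\item[(b)] $F(\mu_r,s)-F(\mu_s,s)\le KD(s,r)$ for all $(r,s)\notin R^2$. \fin
\end{enumerate}
\end{lem}
\begin{proof}
Take $\beta$ so small that all types in $[r_1,2r_1]$ strictly prefer $\tilde\lambda_{r_1}$ to $\nu$. For $r\ge r_1$, let $\mu_r$ be the one of these two lotteries that $r$ prefers, with ties going to the first. For $r<r_1$, let $\mu_r=\tilde\lambda_r$. Then (a) holds.

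The left-hand side of (b) is non-positive if $r,s\le r_0$ or $r,s\ge r_1$. For every other pair outside $R^2$, the interval $\seg{r,s}$ contains $[r_0/2,r_0]$ or $[r_1,2r_1]$. By \eqref{eq:D}, $D$ is bounded below by a positive constant on these pairs. If $s\le2r_1$, the left-hand side is at most $\psi(2r_1v_+)-\psi(0+)$, and (b) follows. If $s>2r_1$, then $r<r_1$ and
\[
F(\mu_r,s)-F(\mu_s,s)\le F(\tilde\lambda_r,s)-F(\nu,s)\le\psi(su)-\psi(sv_-)\le\int_0^sB(t)\,dt.
\]
The integral over $(0,2r_1]$ is a constant, hence at most $KD(s,r)$. The rest is controlled by
\[
D(s,r)\ge\int_{2r_1}^s[B(t)-B(r_1)]\,dt\ge\Big(1-\frac{B(r_1)}{B(2r_1)}\Big)\int_{2r_1}^sB(t)\,dt.\qedhere
\]
\end{proof}

\subsection{Inducing Truthful Play through Lotteries}

\begin{prop}\label{prop:lottery}
Under Assumptions~\ref{as:one} and~\ref{as:two}, if an improving exchange exists, then some truthful two-stage contract is profitable. \fin
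\end{prop}
\begin{proof}
Choose $0<v_-<u<v_+$ so that $[v_-,v_+]$ contains the supports of $\lambda^1$ and $\lambda^2$. For $t\in J_j$, let
\[
\chi_t=\lambda^j-\lambda^{j-1}+\gamma_t,
\]
where $\gamma_t$ is the non-negative multiple of $\delta_{v_+}-\delta_u$ or of $\delta_{v_-}-\delta_u$ that makes $F(\chi_t,t)=0$. The correction $\gamma_t$ is continuous in $t$. It tends to $0$ uniformly as $\eta\to0$, because $F(\lambda^j-\lambda^{j-1},t_j)=0$. Define
\[
\xi_r=\sum_{j=1}^2\frac1{B_j}\int_{J_j\cap\seg{s_0,r}}\chi_t\,dB(t).
\]
These signed measures have total mass zero, are uniformly bounded, and live on one finite set. Apart from the corrections, $\xi_r$ equals
\[
(\omega_1(r)-\omega_2(r))\lambda^1+\omega_2(r)\lambda^2-\omega_1(r)\delta_u.
\]
So $\xi_r$ is non-negative away from $u$. Also $\xi_{s_0}=0$, and $\xi_{s_1}\to\lambda^2-\delta_u$ as $\eta\to0$. Fix $\eta$ with $\Pi(\xi_{s_1},s_1)>0$. Then fix $\varepsilon_0>0$ so small that every $\lambda_r=\delta_u+\varepsilon_0\xi_r$ is a lottery.

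The functions $F(\chi_t,\cdot)$ are Lipschitz on $R$, uniformly in $t$, and vanish at $t$. For $r,s\in R$, \eqref{eq:D} therefore gives
\[
|F(\xi_r-\xi_s,s)|\le\sum_{j=1}^2\frac1{B_j}\int_{J_j\cap\seg{r,s}}|F(\chi_t,s)-F(\chi_t,t)|\,dB(t)\le KD(s,r).
\]
Apply Lemma~\ref{lem:distant} to $(\lambda_r)$. The resulting family satisfies $F(\mu_r,s)-F(\mu_s,s)\le KD(s,r)$ for all $r,s>0$. With this $K$, choose $\varepsilon\in(0,1)$ such that $\varepsilon K\le1$.

The principal offers $u$, computes $r=\phi'(a_1)/u$, and draws the second incentive from $(1-\varepsilon)\delta_u+\varepsilon\mu_r$. By posing as $r$, type $s$ loses $D(s,r)$ in the first stage and gains at most $\varepsilon KD(s,r)$ in the second. So the contract is truthful. For $s\le2r_1$,
\[
w(s)=\Pi(u,s)+\tfrac12\varepsilon\beta\varepsilon_0\,\Pi(\xi_s,s).
\]
Since $\xi_s$ is constant near $s_0$ and near $s_1$, Lemma~\ref{lem:prior} applies.
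\end{proof}

\subsection{Inducing Truthful Play through Additional Stages}

A deterministic schedule can imitate a lottery with rational weights, but it cannot vary those weights continuously. We vary the incentives themselves instead. A final reward keeps the agent's actions consistent, as in finitely repeated games \citep{benoit1985}. It plays the part of the consistency penalty of \cite{dahleh2024}, but is finite and is paid through ordinary incentives.

\begin{prop}\label{prop:stages}
Under Assumptions~\ref{as:one} and~\ref{as:two}, if an improving exchange exists, then some truthful deterministic contract is profitable. \fin
\end{prop}
\begin{proof}
Call a lottery an \emph{$N$-schedule} if it is uniform on $N$ incentives, with repetitions allowed. To \emph{dilate} a lottery by $\zeta>0$ is to multiply its incentives by $\zeta$. For finitely supported $\lambda$, the map $F(\lambda,\cdot)$ is an increasing homeomorphism from $\Rp$ onto $Y$.

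Round the weights of $\lambda^1$ and $\lambda^2$ to multiples of $1/N$, and dilate them in turn to restore the two equalities of Definition~\ref{def:exchange}. The dilation factors tend to $1$ as $N\to\infty$, so the strict inequality persists for large $N$. We may thus assume that $\lambda^0,\lambda^1,\lambda^2$ are $N$-schedules.

\medskip\noindent\emph{Step 1: utilities and costs.}
Define continuous increasing functions $C_j:Y\to\R$, $j=0,1,2$, by
\[
C_j(F(\lambda^j,z))=\int\phi(\alpha(zv))\,d\lambda^j(v)\qquad(z>0).
\]
Since $\psi(x)+\phi(\alpha(x))=x\alpha(x)$, we have $y+C_j(y)>0$ on $Y$. We seek a $C^1$ function $y:\Rp\to Y$ with $y(s_0)=\psi(s_0u)$ and
\begin{equation}\label{eq:ode}
\begin{split}
ry'(r)&=y(r)+C(r),\\
C&=(1-\omega_1)\,C_0(y)+(\omega_1-\omega_2)\,C_1(y)+\omega_2\,C_2(y).
\end{split}
\end{equation}
Number the three components of $\Rp\setminus(J_1\cup J_2)$ by $j=0,1,2$, going from $s_0$ to $s_1$. On component $j$ we have $C=C_j(y)$. By \eqref{eq:dF}, $y(r)=F(\lambda^j,\zeta_jr)$ solves \eqref{eq:ode} there for any $\zeta_j>0$.

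Start with $\zeta_0=1$, and suppose that $\zeta_{j-1}\to1$ as $\eta\to0$. The solution then reaches $J_j$ at a value tending to $F(\lambda^{j-1},t_j)=F(\lambda^j,t_j)$. Near this value and near $t_j$, the vector field of \eqref{eq:ode} is continuous and bounded independently of $\eta$. For small $\eta$, Peano's theorem continues the solution across $J_j$, with a change of $O(\eta)$. Its exit value determines $\zeta_j$, and $\zeta_j\to1$. This yields a global solution, which is increasing. Fix $\eta$ so small that the dilate of $\lambda^2$ by $\zeta_2$ still gives the principal more than $\Pi(u,s_1)$ against $s_1$.

\medskip\noindent\emph{Step 2: schedules.}
We construct $N$-schedules $\lambda_r$ with
\begin{equation}\label{eq:moments}
F(\lambda_r,r)=y(r),\qquad\int\phi(\alpha(rv))\,d\lambda_r(v)=C(r).
\end{equation}
On component $j$, take the dilate of $\lambda^j$ by $\zeta_j$. For $r\in J_j$, represent a schedule $(v_i)$ by the point $(\psi(rv_i))_i$ of $Y^N$. The dilates of $\lambda^{j-1}$ and $\lambda^j$ that give type $r$ the utility $y(r)$ are two points whose coordinates have mean $y(r)$. Along the segment joining them, the mean cost varies continuously from $C_{j-1}(y(r))$ to $C_j(y(r))$, and $C(r)$ lies between these values. Take the first point where the mean cost equals $C(r)$. Its position on the segment is lower semicontinuous in $r$, so the family is Borel. By compactness of $J_1\cup J_2$, all the schedules lie in some $[v_-,v_+]$ with $0<v_-<u<v_+$.

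\medskip\noindent\emph{Step 3: the gain from imitation.}
By \eqref{eq:ode} and \eqref{eq:moments}, the mean payment $P(r)=\int v\alpha(rv)\,d\lambda_r(v)$ satisfies $rP=y+C$ and $P=y'$. The functions $C_j\circ y$ are increasing and bounded on $R$. Their coefficients in \eqref{eq:ode} are non-negative and Lipschitz with respect to $B$. Hence
\[
C(r')-C(r)\ge-K\,[B(r')-B(r)]\qquad\text{for }r<r'\text{ in }R.
\]
So $C$ and $P$ are continuous and of bounded variation on $R$. Differentiating $rP=y+C$ gives $r\,dP=dC$ as Stieltjes measures. Therefore $P+KB$ is non-decreasing on $R$ for a suitable $K$.

If type $s$ takes the actions of type $r$ throughout the schedule $\lambda_r$, his mean utility is $y(r)+(s-r)P(r)$. For $r,s\in R$, his gain over $y(s)$ is
\begin{equation}\label{eq:imitate}
y(r)+(s-r)P(r)-y(s)=-\int_r^s[P(t)-P(r)]\,dt\le KD(s,r).
\end{equation}

\medskip\noindent\emph{Step 4: the contract.}
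Apply Lemma~\ref{lem:distant} to $(\lambda_r)$. Since $\beta$ is rational, all the $\mu_r$ are $N'$-schedules for one integer $N'$. The contract has three phases.
\begin{enumerate}
\item Offer $u$ for $T_0$ stages, and define $r$ by setting $\alpha(ru)$ equal to the average action.
\item Offer the $N'$ incentives of $\mu_r$ in increasing order.
\item Offer $u$ for $T_1$ stages. However, if $r\in R$ and some action in phase~2 differed from $\alpha(ru_t)$, offer $v_-$ instead.
\end{enumerate}
Truthful play gives $r=s$ and never triggers the reduction in phase~3. Consider any play by type $s$. By convexity of $\phi$, he loses at least $T_0D(s,r)$ in phase~1, and he cannot gain in phase~3.

If $(r,s)\notin R^2$, he gains at most $N'KD(s,r)$ in phase~2, by Lemma~\ref{lem:distant}(b). If $(r,s)\in R^2$ and the reduction is not triggered, the same bound follows from \eqref{eq:imitate}, since he cannot gain on the part $(1-\beta)\delta_u$ of $\mu_r$. Taking $T_0\ge N'K$ deters both kinds of deviation. If $(r,s)\in R^2$ and the reduction is triggered, his total gain is at most
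\[
N'\,[\psi(sv_+)-\psi(sv_-)]-T_1\,[\psi(su)-\psi(sv_-)].
\]
For large $T_1$ this is negative on the compact set $R$. So the contract is truthful.

For $s\le2r_1$, $w(s)$ is a convex combination of $\Pi(u,s)$ and $\Pi(\lambda_s,s)$ with fixed positive weights. Near $s_0$ we have $\lambda_s=\delta_u$, and near $s_1$ the schedule $\lambda_s$ is the dilate of $\lambda^2$ by $\zeta_2$. Lemma~\ref{lem:prior} applies.
\end{proof}

This completes the proof of Proposition~\ref{prop:main}.

\subsection{The Gain Can Be Large}\label{sec:gain}

The preceding contracts are small perturbations of a constant. For suitable costs, a truthful contract recovers almost the whole complete-information payoff. We use a menu of randomized linear incentives, as \cite{guruganesh2023} do for their $\Omega(n)$ gap. Here the types differ only by a cost multiplier, and the constant is sharp.

\begin{prop}\label{prop:gain}
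Let $\rho(a)=a$, $n\ge2$ and $\varepsilon>0$. There are a cost satisfying Assumptions~\ref{as:one} and~\ref{as:two} and a prior $p$ on $n$ types for which, with $V=\int\Pi^*dp$:
\begin{enumerate}
\item[(a)] every constant incentive earns at most $(1/n+\varepsilon)V$ per stage;
\item[(b)] a deterministic contract that is truthful for all $s>0$ earns at least $(1-\varepsilon)V$ per stage, and a truthful two-stage contract earns as much in its second stage. \fin
\end{enumerate}
\end{prop}

The factor $n$ cannot be exceeded. For $\rho(a)=a$, each $u^*(s)$ is below $1$ and so earns a non-negative payoff against every type. Under a prior on $n$ types, the best of the $n$ corresponding constants earns at least $V/n$.

\begin{proof}
Take a small rational $\eta\in(0,1/3]$, an integer $N$ with $\eta^2(3N/2-1)>1$, and $L\ge2$. Let $k(\tau)=\max(0,1+\tau)$ for $\tau\le0$ and $k(\tau)=e^{-\tau}$ for $\tau\ge0$. This function has mass $1/2$ to the left of $0$ and mass $1$ to the right. Put $\sigma_i=(n+1-i)L$ and $\tau_i=(n+iN)L$, and for $i=1,\dots,n$ let
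\[
\pi_i(\tau)=k(\tau-\sigma_i)+\eta\sum_{l=1}^Nk(\tau-\tau_{i-1}-lL),\qquad Q_i(\tau)=\int_0^\tau\pi_i.
\]
Identify $\tau\geq0$ with the incentive $u=1-e^{-\tau}$, and let $g_i(u)=e^\tau\pi_i(\tau)$. The function $g_i$ is continuous, non-decreasing, zero on $[0,1/2]$ and constant near $1$. Extend it by that constant to $[1,\infty)$. For $M>1$, define the cost on $A=\Rp$ through
\[
\alpha(x)=x+\sum_{i=1}^nM^ig_i(2^{-i}x),
\]
and give the type $2^i$ a probability proportional to $M^{-i}$.

As $M\to\infty$, $M^{-i}\alpha(2^iu)$ tends to $g_i(u)$ from above, uniformly on $(0,1]$. Hence $M^{-i}\Pi(u,2^i)$ tends uniformly to $\pi_i(\tau)$ from above. After a positive affine normalization, the utility of type $2^i$ tends to $\int_0^ug_i=Q_i(\tau)$.

Let $\mu^j$ select $\sigma_j$ with probability $1-\eta$ and $\tau_j$ with probability $\eta$. As $L\to\infty$,
\[
\int Q_i\,d(\mu^i-\mu^j)\longrightarrow
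\begin{cases}
(1-\eta)/2-\eta^2&\text{if }j>i,\\
\eta^2(3N/2-1)-(1-\eta)&\text{if }j<i.
\end{cases}
\]
Both limits are positive. Moreover, $\sup_\tau\sum_i\pi_i(\tau)\to1$, because all the copies of $k$ are centered at distinct multiples of $L$. So we can fix $L$, and then $M$, such that type $2^i$ strictly prefers $\mu^i$ to the other $\mu^j$ and
\[
\sum_iM^{-i}\Pi(u,2^i)\le1+\eta\qquad\text{for all }u\in U.
\]
Here we used that $\Pi<0$ for $u>1$. With the unnormalized weights $M^{-i}$, constants thus earn at most $1+\eta$, the value $V$ lies in $[n,n(1+\eta)]$, and assigning $\mu^i$ to type $2^i$ earns at least $n(1-\eta)$.

The principal offers $u_1=1$ and then uses the lottery among $\mu^1,\dots,\mu^n$ that the revealed type $\phi'(a_1)$ prefers, breaking ties by index. She may draw from it once. Since its weights are rational, she may instead play it as a deterministic schedule, long enough to make the first stage negligible. In both versions, truthful play gives every type his largest first-stage utility and his favorite continuation. Taking $\eta$ small proves (a) and (b).
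\end{proof}

\section{Concluding Remarks}

The impossibility result of \cite{dahleh2024} holds for deterministic two-stage contracts exactly when zero is not an available action. With lotteries or more stages, and under Assumption~\ref{as:two}, it gives way to the identity \eqref{eq:drift}. Whether the principal can then profit from learning is decided by a condition on the single-stage game, and the condition is the same for either relaxation. Power costs with increasing concave benefits keep constant incentives optimal at every horizon, whereas bounded effort always admits a profitable truthful contract.

Our characterization concerns optimality under all priors. When it fails, we construct a favorable prior, but we do not find the optimal contract for a given one. The length of our deterministic contract also depends on the cost and the benefit. Proposition~\ref{prop:det} shows that at least three stages are needed, and we do not know whether a fixed number always suffices.

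\end{document}
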